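\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}

\title{Sharp Limits to the Robustness of Score Tests for Endogeneity of Spatial Weights Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust Rao's score (RS) test of Lee (2022) for endogeneity of spatial weights tolerates neglected dependence of order $(nT)^{-1/2}$. I determine how far this range can be extended in a stable Gaussian spatial dynamic panel with $n\asymp T$ and sparse row-normalized weights driven by one economic variable. The RS test keeps its size when the neglected dependence is $o((nT)^{-1/4})$, or $o((nT)^{-1/6})$ if the contiguity graph has no triangles. Examples on Queen and Rook lattices show that both exponents are exact. I then consider all tests computed from the first $k$ derivatives of the concentrated log-likelihood at the restricted estimator. For symmetric kernels bounded above and away from zero, and a spatial coefficient of absolute value at most $r$, their minimax separation rate over graphs and parameters is $(nT)^{-1/2}+\{r/(1+\sqrt{1-r^2})\}^k$. Hence no other function of the score and the Hessian improves either exponent while keeping root-$nT$ power. I give explicit statistics that attain the rate.
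\end{abstract}

\section{Introduction}

Regions influence one another through economic ties as well as through shared borders, and spatial weights matrices ($W$) are often built from economic variables. The shocks that move these variables may also move the outcome, in which case $W$ is \textit{endogenous}. Qu and Lee (2015) model this link by a control function with coefficient $\delta$, and Qu, Lee, and Yu (2017) extend the model to spatial dynamic panel data (SDPD).

The hypothesis $\delta=0$ can be tested by a conditional Lagrange multiplier (LM) test (Cheng and Lee, 2017), which requires fitting the spatial model. The robust Rao's score (RS) tests of Bera, Do\u{g}an, and Ta\c{s}p{\i}nar (2018) for cross sections and of Lee (2022) for SDPD models avoid this step. They set the dependence parameters $\eta$ to zero and adjust the score as in Bera and Yoon (1993). With $L=nT$ observations, Lee's theory covers $\eta=O(L^{-1/2})$, while the accompanying simulations show little over-rejection for values as large as $0.3$. This leaves open how much dependence the test tolerates, and how much any test of its kind could tolerate.

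I first show that the answer to the former question depends on \textit{triangles} in the contiguity graph. Throughout, the model is Gaussian and stable, $n\asymp T$, and the weights are sparse, row-normalized and driven by one variable. The test keeps its size for $\eta=o(L^{-1/4})$, and for $\eta=o(L^{-1/6})$ if there are no triangles. In one example, the probability of rejecting a true null tends to one beyond $L^{-1/4}$ under Queen contiguity and beyond $L^{-1/6}$ under Rook contiguity.

My main result answers the latter question. Consider any test computed from the first $k$ derivatives of the concentrated log-likelihood at the restricted maximum likelihood (ML) estimator. Suppose it must be valid over graphs, over symmetric kernels bounded above and away from zero, and over spatial coefficients $|\lambda|\le r$. The smallest $|\delta|$ that such a test can reliably detect is of exact order
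\begin{equation}\label{rate}
s_k(r)=L^{-1/2}+q(r)^k,\qquad q(r)=\frac{r}{1+\sqrt{1-r^2}},
\end{equation}
where both $k$ and $r$ may vary with $L$. The case $k=2$ shows that the exponent $1/4$ cannot be improved by a different adjustment, variance formula or critical value based on the score and the Hessian. The same holds for $1/6$ on graphs without triangles. The bound concerns this class of tests only. It does not apply to the conditional LM test, or to procedures that use further spatial lags as instruments.

Several strands of the literature are related. Orthogonal scores are known to tolerate nuisance errors of order $o(L^{-1/4})$ (Chernozhukov et al., 2018), and higher-order orthogonality allows larger errors (Mackey, Syrgkanis, and Zadik, 2018; Bonhomme, Jochmans, and Weidner, 2026). The sufficiency of the exponent $1/4$, and a gain from more derivatives, are therefore to be expected. Truncated expansions of the log-determinant are used by Martin (1993), and I use the Chebyshev expansion proposed by Pace and LeSage (2004). Sao (2026) studies what finitely many traces reveal about a determinant. My lower bound borrows the comparison of two short cycles with one long cycle from Jin et al. (2023). Matching traces is not enough here, because the test also sees the outcomes. The new step is to make the joint law of the traces and all the relevant cross products asymptotically the same under an exogenous and an endogenous $W$. I am not aware of an earlier lower bound of this type for score tests.

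Section 2 sets out the model. Section 3 studies the robust RS test. Section 4 gives the lower bound, and Section 5 gives statistics that attain it. Section 6 contains the lattice example, and Section 7 concludes. Proofs are collected in the Appendix.

\section{Model specification}

For $n$ units and $t=1,\dots,T$, the model of Qu, Lee, and Yu (2017) with a scalar $z_{it}$ is
\begin{align}
Y_t&=\lambda W_tY_t+\gamma Y_{t-1}+\rho W_{t-1}Y_{t-1}+X_{1t}\beta+c_1+\alpha_{1t}1_n+\eps_t\delta+\xi_t,\label{Y}\\
Z_t&=\kappa Z_{t-1}+X_{2t}\Gamma+c_2+\alpha_{2t}1_n+\eps_t.\label{Z}
\end{align}
Here $c_1,c_2$ are individual effects, $\alpha_{1t},\alpha_{2t}$ are time effects, and $W_t$ is a function of $Z_t$. Write $\eta=(\lambda,\gamma,\rho)'$ and $|\eta|=|\lambda|+|\gamma|+|\rho|$. Fix $\bar r\in(0,1)$, $d_0\ge1$, and a constant $C_0$ that is large enough given $\bar r$. Everything else may vary with the sample size.

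\begin{assumption}
The errors $\eps_{it}\sim N(0,\sigma_\eps^2)$ and $\xi_{it}\sim N(0,\sigma^2)$ are mutually independent and independent of $(Y_0,Z_0)$. Both variances lie in $[1/C_0,C_0]$, and $E\|Y_0\|^2+E\|Z_0-c_2/(1-\kappa)\|^2\le C_0n$.
\end{assumption}

\begin{assumption}
(i) $n,T\to\infty$ with $n/T\in[1/C_0,C_0]$. (ii) $|\eta|\le\bar r$ and $|\kappa|\le\bar r$. (iii) $X_1$ and $X_2$ are nonstochastic with at most $C_0$ columns each, possibly none, and $X_j'JX_j/L\succeq I/C_0$, where $J$ is defined below. (iv) The entries of $X_1,X_2,\beta,\Gamma,\delta,c_1,\alpha_{1t},\alpha_{2t}$ are at most $C_0$ in absolute value.
\end{assumption}

\begin{assumption}
The units are the vertices of an undirected contiguity graph without loops or isolated vertices. For every $j$, at most $C_0(1+j)^{d_0}$ units lie within $j$ steps of any unit. For neighbors $i\sim j$,
\[
w_{ij,t}=h_{ij}(z_{it},z_{jt})\Big/\sum_{l\sim i}h_{il}(z_{it},z_{lt})
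\]
with positive measurable kernels $h_{ij}$. All other weights are zero.
\end{assumption}

\begin{assumption}
$h_{ij}(z,z')=h_{ji}(z',z)\in[1/C_0,C_0]$.
\end{assumption}

Assumptions 1 and 2 describe a Gaussian large-$n$, large-$T$ setting like that of Lee (2022). The growth condition in Assumption 3 holds when units are separated points in $\mathbb R^{d_0}$ and neighbors lie within a fixed distance. Assumption 4 makes the eigenvalues of $W_t$ real. It is not used in Section 3.

Symbols without a time subscript are stacked over $t=1,\dots,T$, and $W=\mathrm{diag}(W_1,\dots,W_T)$. Let $W_{1L}=W$, let $W_{2L}$ have identity blocks just below the block diagonal and zeros elsewhere, and let $W_{3L}=W_{2L}W$. Let $J=J_T\otimes J_n$ with $J_n=I_n-1_n1_n'/n$. Put
\begin{gather*}
D=[D_1,D_2,D_3]=[WY,\;Y_{-1},\;(WY)_{-1}],\qquad K=[Z_{-1},X_2],\\
\tau_j=L^{-1}\tr W^j\in[0,1],\qquad g(\lambda)=L^{-1}\tr\{W(I-\lambda W)^{-1}\}=\sum_{j\ge2}\tau_j\lambda^{j-1}.
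\end{gather*}
Note that $\tau_3=0$ exactly when the graph has no triangles.

\section{The Robust Rao's Score Test beyond Local Misspecification}

Under $\delta=0$ and $\eta=0$, ML estimation reduces to two fixed-effects regressions. Let $\tilde\eps$ be the residual of $JZ$ on $JK$, let $M=J-JX_1(X_1'JX_1)^{-1}X_1'J$, and let $e_1=(1,0,0)'$. Define
\begin{gather*}
\tilde\sigma^2=Y'MY/L,\qquad \tilde\sigma_\eps^2=\tilde\eps'\tilde\eps/L,\qquad a=\tilde\eps'D_1/L,\qquad H=D'MD/L,\\
\Omega=H+\tilde\sigma^2\tau_2e_1e_1',\qquad \Omega^{11}=e_1'\Omega^{-1}e_1,\qquad v^2=\tilde\sigma_\eps^2-a^2\Omega^{11}.
\end{gather*}
The mean of the score for $\eta$ at $\eta=0$ is $b=(\tr W_{jL}J)_{j=1}^3=\frac{T-1}{T}(-T,\,1-n,\,1)'$. With the information estimates in Section 5 of Lee (2022), the robust statistic is $RS^*=(t^*)^2$, where\footnote{I take $b$ from the display for $\Delta_L$ after equation (7) in Lee (2022). Later displays there reverse the signs of its last two entries. Bias-correcting $\tilde\sigma^2$ and the estimates of \eqref{Z} leaves the proof below unchanged.}
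\begin{equation}\label{RS}
t^*=\frac{\sqrt L}{\tilde\sigma v}\left(\frac{\tilde\eps'MY}{L}-a\,e_1'\tilde\eta\right),\qquad
\tilde\eta=\Omega^{-1}\frac{D'MY-\tilde\sigma^2b}{L}.
\end{equation}
The vector $\tilde\eta$ is one Newton step from zero, and the error of this step determines the size of the test.

\begin{proposition}\label{p1}
Under Assumptions 1--3 and $\delta=O(L^{-1/2})$,
\[
t^*=N_L+\frac{\sqrt L}{\tilde\sigma}\left(v\delta-\frac{a\,\Omega^{11}}{v}B\right),
\]
where $N_L=O_p(1)$, $N_L\xrightarrow{d}N(0,1)$ if $\eta\to0$, and
\begin{equation}\label{B}
B=\sigma^2\tau_3\lambda^2+\sigma^2(\tau_4-2\tau_2^2)\lambda^3-\tau_2\lambda\,\eta'H\eta+O(\lambda^4).
\end{equation}
The quantities $a$, $H$, $\tilde\sigma^{\pm1}$, $v^{\pm1}$ and $(\Omega^{11})^{\pm1}$ are $O_p(1)$. In particular, under $\delta=0$, $RS^*\xrightarrow{d}\chi_1^2$ in each of the following cases:
\begin{enumerate}
\item $\eta=o(L^{-1/4})$;
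\item $\eta=o(L^{-1/6})$ and the graph has no triangles.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix 2.

\section{A Lower Bound for Tests Based on the Restricted Likelihood}

Let $U=[Y,D,X_1,Z,K]$. The concentrated log-likelihood is the sum of a function of $U'JU$ and the parameters, and of $\ln|I-\lambda W|=-L\sum_j\tau_j\lambda^j/j$. Its maximizer under $\delta=0$, $\eta=0$, and its derivatives of order at most $k$ at that point, are therefore functions of $U'JU$ and $\tau_2,\dots,\tau_k$. I allow the test somewhat more information than this.

\begin{definition}
For $k\ge2$, let $\mathcal S_k$ consist of $U'JU$ and, for every $t$, the traces of all products of at most $k$ factors from $\{W_t,W_t',J_n\}$. A \textit{test of order $k$} is a measurable function $\varphi(\mathcal S_k)\in[0,1]$. The function may depend on $n$, $T$ and the bounds imposed on the parameters, but not on the graph or the kernels.
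\end{definition}

The test based on $RS^*$ has order two. Let $\mathcal P(r)$ be the set of data generating processes that satisfy Assumptions 1--4 with $|\lambda|\le r$, and recall $s_k(r)$ from \eqref{rate}.

\begin{proposition}\label{p2}
Let $k\ge2$, $r\in(0,\bar r]$ and $\Delta>0$ be arbitrary sequences.
\begin{enumerate}
\item If $\Delta=o(s_k(r))$, there are $P_0,P_1\in\mathcal P(r)$, with $\delta=0$ under $P_0$ and $\delta\ge\Delta$ under $P_1$, such that the total variation distance between the two laws of $\mathcal S_k$ tends to zero. Both have $\gamma=\rho=0$ and no regressors.
\item If $k$ is even and $\Delta=o(s_{k+1}(r))$, both graphs can be taken bipartite.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix 3.
\medskip

Thus the power of every test of order $k$ at $P_1$ exceeds its rejection rate at $P_0$ by at most $o(1)$. To pass from $P_0$ to $P_1$, I cut a small number of long cycles in half. This changes $g$ but not its first $k$ traces. I then adjust $\lambda$, $\delta$, $\sigma^2$ and the individual effects so that the change is hidden in $U'JU$.

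\begin{remark}\label{rem}
The construction uses pair-specific kernels. It can also be carried out with one fixed, bounded, symmetric Lipschitz kernel for all pairs, as in Assumption 5 of Lee (2022), using effects $c_{2i}$ of order $\ln L$. See the end of Appendix 3.
\end{remark}

\section{The Test Statistics}

Let $\mathsf T_j$ be the Chebyshev polynomials, $\mathsf T_j(\cos x)=\cos jx$. For $|l|<1$ and $|w|\le1$, the Poisson kernel identity gives
\begin{equation}\label{poisson}
\frac1{1-lw}=\frac1{\sqrt{1-l^2}}\Big(1+2\sum_{j\ge1}q(l)^j\,\mathsf T_j(w)\Big).
\end{equation}
Since $w/(1-lw)=\{(1-lw)^{-1}-1\}/l$, I approximate $g$ by the continuous function
\[
g_k(l)=\frac1l\bigg[\frac1{\sqrt{1-l^2}}\Big(1+\frac2L\sum_{j=1}^kq(l)^j\tr\mathsf T_j(W)\Big)-1\bigg],\qquad g_k(0)=0.
\]
Under Assumptions 3 and 4 the eigenvalues of $W$ lie in $[-1,1]$. As $|q(l)|\le|l|$, there is a constant $C$, depending only on $\bar r$, with
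\begin{equation}\label{cheb}
|g_k(l)-g(l)|\le C|q(l)|^k\qquad\text{for } |l|\le\bar r.
\end{equation}
Let $\bar M$ be the residual projector for the fixed effects and $[D_2,D_3,X_1,\tilde\eps]$, and put
\[
\psi_k(l)=L^{-1}\big\{D_1'\bar M(Y-lD_1)-g_k(l)\,\|\bar M(Y-lD_1)\|^2\big\}.
\]
Let $\hat\lambda$ be the smallest minimizer of $|\psi_k|$ on $[-r,r]$. Let $\hat\gamma,\hat\rho,\hat\delta$ be the coefficients on $D_2,D_3,\tilde\eps$ in the fixed-effects regression of $Y-\hat\lambda D_1$ on $[D_2,D_3,X_1,\tilde\eps]$. The bias-corrected statistic is
\[
t_k=\frac{\sqrt L}{\tilde\sigma v}\Big(v^2\hat\delta+\frac{a\tilde\sigma^2}{L}\,e_1'\Omega^{-1}b\Big).
\]
All of these quantities are functions of $U'JU$ and $\tau_2,\dots,\tau_k$.

\begin{proposition}\label{p3}
Under Assumptions 1--4, the following results hold.
\begin{enumerate}
\item For arbitrary sequences $k\ge2$ and $r\in(0,\bar r]$, $\hat\delta-\delta=O_p(s_k(r))$ uniformly over $\mathcal P(r)$.
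\item Fix $k\ge2$ and take $r=L^{-1/(2k)}$. If $\lambda=o(L^{-1/(2k)})$, $\gamma,\rho\to0$ and $\delta=O(L^{-1/2})$, then $t_k-\sqrt L\,v\delta/\tilde\sigma\xrightarrow{d}N(0,1)$.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix 4.
\medskip

By the second part, $t_k^2$ has the null limit and the local power that $RS^*$ has under local misspecification, over a range of $\lambda$ that widens with $k$. The first part matches the lower bound.

\begin{cor}
For arbitrary sequences $k\ge2$, $r\in(0,\bar r]$ and $\Delta\in(0,C_0]$, let
\[
\mathcal E=\inf_{\varphi\text{ of order }k}\Big\{\sup_{\mathcal P(r):\,\delta=0}E\varphi+\sup_{\mathcal P(r):\,|\delta|\ge\Delta}E(1-\varphi)\Big\}.
\]
Then $\mathcal E\to1$ if $\Delta/s_k(r)\to0$, and $\mathcal E\to0$ if $\Delta/s_k(r)\to\infty$. The same holds with $s_{k+1}(r)$ in place of $s_k(r)$ if $k$ is even and $\mathcal P(r)$ is restricted to bipartite graphs, or if $k=2$ and it is restricted to graphs without triangles.
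\end{cor}
\noindent\textbf{Proof.} Use Proposition \ref{p2} for the first limit. For the second, reject when $|\hat\delta|>\Delta/2$. In the restricted classes $\tau_{k+1}=0$, so the statistic of order $k+1$ is a function of $\mathcal S_k$. \qed
\medskip

Detection at the rate $L^{-1/2}$ is thus possible if and only if $q(r)^k=O(L^{-1/2})$. For fixed $k$ this means $r=O(L^{-1/(2k)})$. For $k=2$ the limit is $L^{-1/4}$, and it is $L^{-1/6}$ without triangles. These are the exponents that $RS^*$ attains in Proposition \ref{p1}. For fixed $r$, the number of derivatives needed is
\[
\frac{\ln L}{2\ln(1/q(r))}+O(1).
\]
At $r=0.8$, for example, $q(r)=1/2$ and the number is $\frac12\log_2L+O(1)$.

\section{Illustration with Queen and Rook contiguity}

The drift in Proposition \ref{p1} is proportional to $a$, the covariance between the shock to $Z$ and the spatial lag of $Y$. A simulation design in which $a$ is close to zero will therefore not reveal it. The following design has $a>0$ because units with a high average $Z$ also have a high average $Y$.

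Place the units on a $\sqrt n\times\sqrt n$ lattice and use the economic distance kernel
\[
h(z,z')=\exp\{-(\tanh z-\tanh z')^2/2\}.
\]
Let $c_{2i}=\pm1$ according to the parity of the column, and let $c_1=\theta c_2$. Set $\gamma=\rho=\kappa=\delta=0$ and $\sigma=\sigma_\eps=1$, with zero initial values and no regressors or time effects. The null hypothesis is true.

\begin{proposition}\label{p4}
There are constants $\theta,\lambda_*>0$ such that the following hold in this design when $n\asymp T$ and $|\lambda|\le\lambda_*$.
\begin{enumerate}
\item Under Queen contiguity, $RS^*\xrightarrow{d}\chi^2_1$ if $L^{1/4}\lambda\to0$, and $RS^*\xrightarrow{p}\infty$ if $L^{1/4}|\lambda|\to\infty$.
\item Under Rook contiguity, $RS^*\xrightarrow{d}\chi^2_1$ if $L^{1/6}\lambda\to0$, and $RS^*\xrightarrow{p}\infty$ if $L^{1/6}|\lambda|\to\infty$.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix 5.

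\section{Conclusion}

Under the stated assumptions, the robust RS test tolerates more dependence than its local theory guarantees. Its range ends at $(nT)^{-1/4}$ in general and at $(nT)^{-1/6}$ without triangles. No test based on the same score and Hessian has a better worst-case exponent with root-$nT$ power.

A wider range requires more information about $W$. Within the class studied here, each additional derivative shrinks the undetectable part of $\delta$ by the factor $q(r)$, until the sampling error $(nT)^{-1/2}$ is reached. Covering a fixed range of $\lambda$ takes a number of derivatives proportional to $\ln(nT)$.

\section*{Reference}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bera, A. K., Do\u{g}an, O., Ta\c{s}p{\i}nar, S. (2018). Simple tests for endogeneity of spatial weights matrices. \textit{Regional Science and Urban Economics}, 69: 130--142.
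\item Bera, A. K., Yoon, M. J. (1993). Specification testing with locally misspecified alternatives. \textit{Econometric Theory}, 9(4): 649--658.
\item Bonhomme, S., Jochmans, K., Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\item Cheng, W., Lee, L.-f. (2017). Testing endogeneity of spatial and social networks. \textit{Regional Science and Urban Economics}, 64: 81--97.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econometrics Journal}, 21(1): C1--C68.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \textit{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21: 364--379.
\item Jin, Y., Musco, C., Sidford, A., Singh, A. V. (2023). Moments, random walks, and limits for spectrum approximation. arXiv:2307.00474.
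\item Lee, J. (2022). Testing endogeneity of spatial weights matrices in spatial dynamic panel data models. arXiv:2209.05563.
\item Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. \textit{Proceedings of the 35th International Conference on Machine Learning}.
\item Martin, R. J. (1993). Approximations to the determinant term in Gaussian maximum likelihood estimation of some spatial models. \textit{Communications in Statistics: Theory and Methods}, 22(1): 189--205.
\item Pace, R. K., LeSage, J. P. (2004). Chebyshev approximation of log-determinants of spatial weight matrices. \textit{Computational Statistics \& Data Analysis}, 45(2): 179--196.
\item Qu, X., Lee, L.-f. (2015). Estimating a spatial autoregressive model with an endogenous spatial weight matrix. \textit{Journal of Econometrics}, 184(2): 209--232.
\item Qu, X., Lee, L.-f., Yu, J. (2017). QML estimation of spatial dynamic panel data models with endogenous time varying spatial weights matrices. \textit{Journal of Econometrics}, 197(2): 173--201.
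\item Sao, P. (2026). What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612.
\end{list}}

\section*{Appendix}

The positive constants $c,C$ depend only on $\bar r,d_0,C_0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Note that $\mathrm{rank}(I-J)=n+T-1=O(\sqrt L)$.

\subsection*{1. A preliminary lemma}

Let $\mathcal Z=\sigma(Y_0,Z_0,\eps)$, $W(\eta)=\lambda W_{1L}+\gamma W_{2L}+\rho W_{3L}$, $S=I-W(\eta)$ and $G_j=W_{jL}S^{-1}$. Then $D_j=m_j+G_j\xi$, where $m_j$ and $G_j$ are $\mathcal Z$-measurable and $\xi$ is independent of $\mathcal Z$. For $\mathcal Z$-measurable $m$ and $A$ with $\|m\|^2=O_p(L)$ and $\|A\|=O_p(1)$, a conditional variance calculation gives
\begin{equation}\label{lq}
m'\xi+\xi'A\xi=\sigma^2\tr A+O_p(\sqrt L).
\end{equation}

\begin{lemma}\label{lem}
Under Assumptions 1--3:
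\begin{enumerate}
\item[(a)] $\|S^{-1}\|+\|G_j\|\le C$, $\|G_j-W_{jL}\|\le C|\eta|$, $E\|m_j\|^2\le CL$, and
\[
\tr(JG_j)=Lg(\lambda)1\{j=1\}+b_j+O(|\eta|\sqrt L).
\]
\item[(b)] If $P$ is a $\mathcal Z$-measurable orthogonal projector with $\mathrm{rank}(I-P)=O(\sqrt L)$, then, uniformly in $u\in\mathbb R^3$,
\[
\|PDu\|^2/L\ge\sigma^2\big\|\textstyle\sum_ju_jG_j\big\|_F^2/L-o_p(1)\|u\|^2.
\]
\item[(c)] $\eps'JF=O_p(\sqrt L)$ for every column $F$ of $[X_1,K,D_2,D_3]$, and $\|\tilde\eps-J\eps\|=O_p(1)$.
\item[(d)] The matrix $[D,X_1,\tilde\eps]'J[D,X_1,\tilde\eps]/L$ and its inverse are $O_p(1)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (a) A product of $j$ factors from $\{W_{1L},W_{2L},W_{3L}\}$ has at most one nonzero block in each block row and column. Each such block is row-stochastic and vanishes beyond graph distance $j$, so its column sums are at most $C_0(1+j)^{d_0}$. Hence
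\begin{equation}\label{neu}
\|W(\eta)^j\|\le C(1+j)^{d_0/2}|\eta|^j,
\end{equation}
and the Neumann series gives the norm and moment bounds. By block triangularity, $\tr G_j=Lg(\lambda)1\{j=1\}$ and $\tr W_{jL}=0$. The last claim follows from
\[
\tr(JG_j)-b_j=\tr G_j-\tr\{(I-J)(G_j-W_{jL})\}.
\]

(b) By \eqref{lq}, $D_i'PD_j=m_i'Pm_j+\sigma^2\tr(G_i'G_j)+O_p(\sqrt L)$. The matrix $(m_i'Pm_j)$ is positive semidefinite.

(c) The claim is immediate for nonstochastic columns. Next, $JZ_{-1}=J(m+A\eps)$, where $m$ is a function of $Z_0$, $E\|m\|^2\le CL$, and $A=W_{2L}(I-\kappa W_{2L})^{-1}$. Here $\|A\|\le C$, $\tr A=0$ and $\|A\|_F^2\ge L-n$. The arguments for \eqref{lq} and (b), with $\eps$ in place of $\xi$, give $K'J\eps=O_p(\sqrt L)$ and $(K'JK/L)^{-1}=O_p(1)$. Thus $\|\tilde\eps-J\eps\|=O_p(1)$.

For $F=D_2$ or $D_3$, write
\[
\eps'JF=\sum_t\eps_t'J_nF_t-T^{-1}\Big(\sum_t\eps_t\Big)'J_n\Big(\sum_tF_t\Big).
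\]
The first sum is a martingale with variance $O(L)$. Let $E_0$ denote expectation given $(Y_0,Z_0)$. The contribution of $E_0\sum_tF_t$ to the second term also has second moment $O(L)$. It suffices to show that $\|\sum_t(F_t-E_0F_t)\|=O_p(\sqrt L)$, since the remaining contribution is then $O_p(L/T)=O_p(\sqrt L)$.

Expand $S^{-1}$ to write $F=\sum_{j\ge0}F^{(j)}$. By \eqref{neu}, $E\|F^{(j)}\|^2\le CL(1+j)^{d_0}\bar r^{2j}$. The block $F^{(j)}_t$ depends only on $(Y_0,Z_0)$ and on $(Z_s,\xi_s)$ for $t-j-2\le s<t$. I use the inequality of Gebelein (1941) in its standard vector form: if $(x_i,y_i)$ are independent bivariate normal pairs with correlations at most $\varrho$ in absolute value, then any square-integrable functions of $x$ and of $y$ have correlation at most $\varrho$ in absolute value. Given the initial values, $(Z_t,\xi_t)$ is a Gaussian Markov chain with independent coordinates. So functions of two stretches that are $s$ periods apart have correlation at most $\bar r^{s}$. It follows that
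\[
E\Big\|\sum_t\big(F^{(j)}_t-E_0F^{(j)}_t\big)\Big\|^2\le C(1+j)E\|F^{(j)}\|^2.
\]
Summing the square roots over $j$ proves the claim.

(d) The matrix is $O_p(1)$ by (a). Its block for $[X_1,\tilde\eps]$ has an $O_p(1)$ inverse by (c) and Assumption 2. For the Schur complement, use (b) and
\[
\big\|\textstyle\sum_ju_jG_j\big\|_F^2\ge\|S\|^{-2}\sum_ju_j^2\|W_{jL}\|_F^2\ge cL\|u\|^2.
\]
These inequalities hold because the $W_{jL}$ have disjoint supports, and their nonzero rows sum to one and have boundedly many nonzero entries. \qed

\subsection*{2. Proposition \ref{p1} proof}

Let $\mathcal R$ denote any term of the form $O_p(|\eta|L^{-1/2})+o_p(L^{-1/2})$. Put
\[
\zeta_0=\frac{\tilde\eps'M\xi}{\sqrt L},\qquad
\zeta_j=\frac{D_j'M\xi-\sigma^2\tr(MG_j)}{\sqrt L},\qquad
\mathcal I=\begin{pmatrix}\tilde\sigma_\eps^2&ae_1'\\ ae_1&\Omega\end{pmatrix},
\]
and $\zeta=(\zeta_1,\zeta_2,\zeta_3)'$. By \eqref{lq}, $\zeta_0$ and $\zeta$ are $O_p(1)$. By Lemma \ref{lem},
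\begin{equation}\label{DM}
\frac{\tilde\eps'MD}{L}=ae_1'+O_p(L^{-1/2}),\qquad
\frac{D'M\xi}{L}=\sigma^2g(\lambda)e_1+\frac{\sigma^2b}{L}+\frac{\zeta}{\sqrt L}+\mathcal R.
\end{equation}
Since $\tau_2\ge0$, part (d) shows that $\mathcal I$ is positive definite with probability tending to one and that $\mathcal I^{\pm1}=O_p(1)$. The argument for (b) gives $\tilde\sigma^2\ge\sigma^2\|S^{-1}\|_F^2/L-o_p(1)\ge c-o_p(1)$. These facts give the stated $O_p(1)$ bounds.

Substituting $MY=M(D\eta+\eps\delta+\xi)$ yields
\begin{align*}
\tilde\sigma^2&=\sigma^2+2\sigma^2\lambda g(\lambda)+\eta'H\eta+O_p(L^{-1/2}),\\
\tilde\eps'MY/L&=a\lambda+\tilde\sigma_\eps^2\delta+\zeta_0/\sqrt L+\mathcal R,\\
\Omega(\tilde\eta-\eta)&=D'M(\eps\delta+\xi)/L-\tilde\sigma^2b/L-\tilde\sigma^2\tau_2\lambda e_1=(a\delta+B)e_1+\zeta/\sqrt L+\mathcal R,
\end{align*}
where $B=\sigma^2g(\lambda)-\tau_2\lambda\{\sigma^2+2\sigma^2\lambda g(\lambda)+\eta'H\eta\}$. The power series of $g$ gives \eqref{B}. Inserting these expressions in \eqref{RS} gives the stated expansion, with
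\begin{equation}\label{NL}
N_L=\frac{\zeta_0-ae_1'\Omega^{-1}\zeta}{\tilde\sigma v}+\sqrt L\,\mathcal R=O_p(1).
\end{equation}

Now let $\eta\to0$, and let $\Sigma$ be the covariance matrix of $\bar\zeta=(\zeta_0,\zeta')'$ given $\mathcal Z$. For $i,j\ge1$,
\[
L\Sigma_{ij}=\sigma^2m_i'Mm_j+\sigma^4\tr(G_i'MG_j)+\sigma^4\tr(MG_iMG_j).
\]
The first two terms sum to $\sigma^2LH_{ij}+o_p(L)$. The third is $\sigma^4\tr(W_{iL}W_{jL})+o(L)$, and this trace equals $L\tau_21\{i=j=1\}$. Also $L\Sigma_{0j}=\sigma^2\tilde\eps'Mm_j$ and $L\Sigma_{00}=\sigma^2\tilde\eps'M\tilde\eps$. Hence $\Sigma=\sigma^2\mathcal I+o_p(1)$.

The first row of $\mathcal I^{-1}$ is $v^{-2}(1,-ae_1'\Omega^{-1})$. So, with $f=(1,0,0,0)'$,
\[
N_L=f'\Sigma^{-1}\bar\zeta\big/(f'\Sigma^{-1}f)^{1/2}+o_p(1).
\]
Given $\mathcal Z$, the leading term has variance one. Diagonalizing its quadratic part writes it as $\sum_i\{\mu_ix_i+\nu_i(x_i^2-1)\}$, with independent standard normal $x_i$ and $\max_i|\nu_i|=O_p(L^{-1/2})$. Its log characteristic function at a fixed $s$ is $-s^2/2+O(\max_i|\nu_i|)$, which proves asymptotic normality. \qed

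\subsection*{3. Proposition \ref{p2} proof}

Put $m=k+1$ in part 1 and $m=k+2$ in part 2, and write $q=q(r)$. By passing to subsequences, it suffices to treat two cases.

If $q^{m-1}\le L^{-1/2}$, then $\Delta=o(L^{-1/2})$. Take a path graph, constant kernels, unit variances, and zero values for the initial conditions and all other parameters. The Kullback--Leibler divergence between $\delta=0$ and $\delta=\Delta$ is $L\Delta^2/2\to0$, and Pinsker's inequality applies.

From now on let $q^{m-1}>L^{-1/2}$, so that $m=O(\ln L)$ and $\Delta=o(q^{m-1})$. Put
\[
R=\Big\lceil \frac nm\sqrt{\Delta/q^{m-1}}\Big\rceil,\qquad p=\frac{2mR}{n-1}.
\]
Then $p\to0$ and $pq^{m-1}/\Delta\to\infty$. Write $n=9N+2mR+n'$ with $2\le n'\le10$.

\medskip\noindent\textit{Step 1: The two designs.} Both graphs contain $3N$ disjoint paths on three units and one path on $n'$ units. The remaining units form $R$ cycles of length $2m$ in design 0, and $2R$ cycles of length $m$ in design 1. Both graphs are bipartite when $m$ is even.

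Call $2N$ of the three-unit paths \textit{active} and the other $N$ \textit{passive}. Let $\phi(z)=z\max(1-|z|,0)$. The two edges of an active path have kernels $1+\phi(z)$ and $1-\phi(z)$, where $z$ is the value at the middle unit. The corresponding end units have effects $c_{1i}=\theta$ and $-\theta$, where $\theta=\theta_1$ on $N$ active paths and $\theta=\theta_2$ on the other $N$. All other kernels equal one, and all other effects are zero. There are no regressors, $\gamma=\rho=\kappa=0$, $Z_t=\eps_t$ and $\sigma_\eps=1$. Period 0 is generated in the same way, so periods $0,\dots,T$ are independent and identically distributed.

The traces in $\mathcal S_k$ are the same functions of the values of $Z$ on active paths in both designs. To see this, expand $J_n$. Each resulting term is the trace of a product $A$ of fewer than $m$ factors $W_t,W_t'$, or a product of numbers $1_n'A1_n/n$. On the cycles, $W_t$ is symmetric, fixes constant vectors, and has the same number of closed walks of each length below $m$ in both designs.

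In design $j$, let $\bar g_j(l)=\tr\{J_nW_t(I-lW_t)^{-1}\}/(n-1)$. This is the average of $w/(1-lw)$ over the eigenvalues $w$ of $W_t$, with one eigenvalue 1 deleted. It is nonrandom, because every three-unit path has eigenvalues $0,\pm1$. On a cycle of length $m$ the eigenvalues are $\cos(2\pi i/m)$, and the average of $\mathsf T_j$ over them is $1\{m\text{ divides }j\}$. Hence \eqref{poisson} gives
\begin{equation}\label{gap}
e:=\bar g_1(r)-\bar g_0(r)=\frac{2p\,q^m}{r\sqrt{1-r^2}\,(1-q^{2m})}\asymp pq^{m-1}.
\end{equation}

\medskip\noindent\textit{Step 2: Exact matching of second moments.} Fix a period and drop its subscript. Write $y=Y_t-c_1$, $x=W_tY_t$, and $[u,u^*]=E(u'J_nu^*)/(n-1)$. With $G=W_t(I-\lambda W_t)^{-1}$,
\[
x=Gc_1+G(\eps\delta+\xi),\qquad y=\lambda x+\eps\delta+\xi.
\]
On an active path, with the middle unit listed first, $Gc_1=\theta\phi(z)(1,\lambda,\lambda)'/(1-\lambda^2)$. The column of $G$ for the middle unit is nonrandom, and the other columns are independent of the shocks they multiply. Since $\phi$ is odd, $x$ and $y$ have mean zero. Different components of the graph are independent, so
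\begin{equation}\label{theta}
[x,\eps]=A_0+A_1(\theta_1+\theta_2),\qquad [x,x]=A_2(\theta_1^2+\theta_2^2)+A_3(\theta_1+\theta_2)+A_4.
\end{equation}
The coefficients are bounded and uniformly Lipschitz functions of $(\lambda,\delta,\sigma^2)$, and they differ by $O(p)$ between the designs. Also $A_0=0$ when $\delta=0$, and
\[
A_1=\frac{E[z\phi(z)]}{9(1-\lambda^2)}+o(1)\ge c,\qquad A_2=\frac{(1+2\lambda^2)E[\phi(z)^2]}{9(1-\lambda^2)^2}+o(1)\ge c.
\]

Let $P_0$ be design 0 with $(\lambda,\delta,\sigma^2,\theta_1,\theta_2)=(r,0,1,1,0)$. Under $P_0$, put $a_0=[x,\eps]\ge c$, $\nu=[x,x]-a_0^2$ and $\bar g=[x,\xi]=\bar g_0(r)$. The Cauchy--Schwarz inequality for $x-a_0\eps$ and $\xi$ gives $\nu\ge\bar g^2$. Consider
\[
F(d)=\frac{\bar g+d\nu}{1+2d\bar g+d^2\nu}-\bar g_1(r-d).
\]
Then $F(0)=-e$, $F''$ is bounded on a fixed neighborhood of zero, and
\[
F'(0)=\nu-2\bar g^2+\bar g_1'(r)\ge\bar g_0'(r)-\bar g^2-O(p)\ge c.
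\]
The last inequality holds because $\bar g_0'(r)-\bar g^2$ is the variance of the numbers $w/(1-rw)$. Asymptotically, a third of them equal zero and a third are at least one. Hence $F$ has a positive root $d\asymp e$. Set
\[
\lambda_1=r-d,\qquad \delta_1=a_0d,\qquad \sigma_1^2=1+2d\bar g+d^2\nu.
\]
By \eqref{gap}, $0<\lambda_1<r$ and $\delta_1\ge\Delta$ for large $L$.

Let $P_1$ be design 1 with these parameters, and with $(\theta_1,\theta_2)$ chosen so that $[x,\eps]$ and $[x,x]$ take their $P_0$ values. By \eqref{theta}, this prescribes values $1+o(1)$ for both $\theta_1+\theta_2$ and $\theta_1^2+\theta_2^2$. Then $(\theta_1-\theta_2)^2=1+o(1)>0$, so there is a real solution $(\theta_1,\theta_2)=(1,0)+o(1)$. Both $P_0$ and $P_1$ belong to $\mathcal P(r)$.

Let $\xi^*=y-\lambda_1x-\delta_1\eps$. It equals $\xi$ under $P_1$ and $\xi+d(x-a_0\eps)$ under $P_0$. Since $F(d)=0$, under both laws
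\[
[\xi^*,\eps]=0,\qquad [\xi^*,\xi^*]=\sigma_1^2,\qquad [\xi^*,x]=\sigma_1^2\bar g_1(\lambda_1).
\]
Thus all brackets among $y,x,\eps$ agree exactly under $P_0$ and $P_1$.

\medskip\noindent\textit{Step 3: Coupling the fluctuations.} Let $u_i\in\mathbb R^{3(T+1)}$ collect $(y_{it},x_{it},z_{it})$ for $0\le t\le T$, and let $\bar u$ be the average over $i$. The matrix $U$ has six columns, and $J$ removes $c_1$. So each of the 21 entries on or above the diagonal of $U'JU$ has the form
\[
Q(A)=\sum_iu_i'Au_i-n\bar u'A\bar u,
\]
with a symmetric matrix $A$ that depends only on $T$. Take a Frobenius-orthonormal basis $A^{(1)},\dots,A^{(s)}$ of the span of these matrices. Then $s\le21$, and I may take $s$ constant along a subsequence. By Step 2 and independence over time, $EQ(A)$ is the same under both laws. It therefore suffices to compare, jointly with the traces, the vectors
\[
\mathbf Q_j=n^{-1/2}\big(Q(A^{(l)})-EQ(A^{(l)})\big)_{l\le s}\quad\text{under }P_j,\qquad j=0,1.
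\]

I use the following bound. Suppose that the pairs $(u_t,u^*_t)$ of vectors in $\mathbb R^3$ have mean zero and are independent over $t$, with $E\|u_t\|^4\le\mu^4$ and $E\|u^*_t\|^4\le\mu_*^4$. Then
\begin{equation}\label{var}
\Var(u'Au^*)\le C\mu^2\mu_*^2\|A\|_F^2.
\end{equation}
Indeed, terms belonging to different unordered pairs of periods are uncorrelated, and each term is bounded by the Cauchy--Schwarz inequality.

Generate both processes from the same standardized shocks, and let $\|A\|_F=1$. Superscripts indicate the process. On the three-unit paths the parameters differ by $o(1)$, so $E\|u_{it}^1-u_{it}^0\|^4=o(1)$ uniformly. Apply \eqref{var} to $(u_i^1-u_i^0)'A(u_i^1+u_i^0)$ and sum over the independent paths. Their contribution to the difference of the two values of $Q(A)$ has variance $o(n)$. On the other $2mR+n'$ units, the $u_i$ are jointly Gaussian with covariance of bounded norm. Their contribution has variance $O(2mR+n')=o(n)$ under each law. Finally, $\sqrt n\,\bar u_t$ has bounded fourth moments, so $\Var(n\bar u'A\bar u)=O(1)$ by \eqref{var}. Hence
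\[
E\|\mathbf Q_1-\mathbf Q_0\|^2\to0.
\]

\medskip\noindent\textit{Step 4: From coupling to total variation.} The $N$ passive paths are independent copies of a centered Gaussian vector. Rotate the copies by an orthogonal $N\times N$ matrix whose last row is constant. This preserves their law and $\sum_iu_i'Au_i$, and $\bar u$ involves only the last rotated copy. Write $\mathbf Q_j=\mathbf V_j+\mathbf R_j$, where $\mathbf V_j$ is the centered contribution of the first $N-1$ rotated copies. Then $(\mathbf V_0,\mathbf V_1)$ is independent of $(\mathbf R_0,\mathbf R_1)$ and the traces taken together. As in Step 3, $E\|\mathbf V_j\|^2\le C$ and $E\|\mathbf V_1-\mathbf V_0\|^2\to0$. Therefore $\mathbf R_1-\mathbf R_0\xrightarrow{p}0$.

Label the middle unit of a passive path 0 and its ends 1 and 2. In terms of time series,
\[
u_0=(y_0,(y_1+y_2)/2,z_0),\qquad u_1=(y_1,y_0,z_1),\qquad u_2=(y_2,y_0,z_2).
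\]
So $\sum_{i=0}^2u_i'Au_i$ is a quadratic form in $(y_0,y_1,y_2,z_0,z_1,z_2)$, a Gaussian vector with covariance at least $cI$. Partition $A$ according to $(y,x,z)$. The symmetric matrix $\tilde A$ of this form has the following blocks:
\[
\begin{array}{c|c|c|c|c|c}
(y_1,y_2)&(y_1,y_1)&(y_1,y_0)&(y_1,z_1)&(y_0,z_1)&(z_1,z_1)\\ \hline
A_{xx}/4&A_{yy}+A_{xx}/4&A_{yx}+A_{yx}'/2&A_{yz}&A_{xz}&A_{zz}
\end{array}
\]
It follows that $\|\tilde A\|_F\ge c\|A\|_F$. A quadratic form in standard normal variables with eigenvalues $\mu_l$ has a characteristic function whose modulus at 1 is $\prod_l(1+4\mu_l^2)^{-1/4}\le(1+4\sum_l\mu_l^2)^{-1/4}$. Take $A=n^{-1/2}\sum_l\omega_lA^{(l)}$. For $N\ge49$ and all $\omega\in\mathbb R^s$,
\[
\big|Ee^{\mathrm i\omega'\mathbf V_j}\big|\le\Big(1+\frac{c\|\omega\|^2}{N-1}\Big)^{-(N-1)/4}\le\Big(1+\frac{c\|\omega\|^2}{48}\Big)^{-12}.
\]
Since $s\le21$, this bound is integrable even after multiplication by $\|\omega\|$. By Fourier inversion, the $\mathbf V_j$ have uniformly Lipschitz densities $f_j$. The difference of their characteristic functions tends to zero pointwise, so $\sup|f_0-f_1|\to0$ by dominated convergence. Together with tightness, this gives $\int|f_0(\omega)-f_1(\omega-\omega_L)|\,d\omega\to0$ for every sequence $\omega_L\to0$.

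Now condition on $\mathbf R_0$, $\mathbf R_1$ and the traces, which coincide under the coupling. The total variation distance between the laws of $\mathcal S_k$ is at most
\[
\tfrac12E\int|f_0(\omega-\mathbf R_0)-f_1(\omega-\mathbf R_1)|\,d\omega,
\]
which tends to zero by bounded convergence. \qed

\medskip\noindent\textit{Proof of Remark \ref{rem}.} Let $\chi(z)=\max(-1,\min(z,1))$ and $h(z,z')=1+\phi(z)\chi(z')+\chi(z)\phi(z')$. Set $c_{2i}=0$ at the middle of each active path, $c_{2i}=\pm\ln L$ at its ends, and $c_{2i}=\ln L$ elsewhere. With probability tending to one, $\max_{i,t}|\eps_{it}|\le\ln L-1$, and then the weights are exactly those of Step 1. Since $J$ removes $c_2$, $\mathcal S_k$ is unchanged on this event. \qed

\subsection*{4. Proposition \ref{p3} proof}

\textit{Part 1.} It suffices to prove the bound along an arbitrary sequence in $\mathcal P(r)$. Put $\xi^\circ=\xi+(J\eps-\tilde\eps)\delta$ and $d=\lambda-l$. Then $\bar M(Y-lD_1)=\bar M(\xi^\circ+dD_1)$. By \eqref{lq} and Lemma \ref{lem},
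\begin{equation}\label{orth}
[D_2,D_3,X_1,\tilde\eps]'J\xi^\circ=O_p(\sqrt L).
\end{equation}
Therefore $\|\bar M\xi^\circ\|^2/L=\sigma^2+O_p(L^{-1/2})$ and $D_1'\bar M\xi^\circ/L=\sigma^2g(\lambda)+O_p(L^{-1/2})$. Let $\nu=\|\bar MD_1\|^2/(\sigma^2L)$. By \eqref{cheb}, uniformly in $|l|\le r$,
\begin{equation}\label{psi}
\psi_k(l)=\sigma^2\psi(l)+O_p(s_k(r)),\qquad \psi(l)=g(\lambda)+d\nu-g(l)\{1+2dg(\lambda)+d^2\nu\}.
\end{equation}

Let a bar denote the average over the eigenvalues $w$ of $W$. Put $x=w/(1-\lambda w)$ and $y=1+dx=(1-lw)/(1-\lambda w)\in[c,C]$. Then $g(\lambda)=\bar x$ and $dg(l)=1-\overline{1/y}$.

Let $P$ be the residual projector for the fixed effects and $[X_1,\tilde\eps]$. Then $\bar MD_1=PDu$ with $u_1=1$ and $u=O_p(1)$. The diagonal blocks of $\sum_ju_jG_j$ form $W(I-\lambda W)^{-1}$, whose squared Frobenius norm is at least $L\overline{x^2}$. So Lemma \ref{lem}(b) gives $\nu\ge\overline{x^2}-o_p(1)$. Using $\overline{1/y}\ge1/\bar y$, uniformly in $l$,
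\begin{equation}\label{id}
d\,\psi(l)=\overline{1/y}\,\big\{\overline{y^2}+d^2(\nu-\overline{x^2})\big\}-\bar y
\ge d^2\bigg\{\frac{\overline{x^2}-\bar x^2}{\bar y}-o_p(1)\bigg\}\ge d^2\{c-o_p(1)\}.
\end{equation}
For the last step, the map $w\mapsto x$ has derivative at least $1/4$, and the variance of the eigenvalues is $\tau_2$. Moreover $\tau_2\ge c$, because Assumptions 3 and 4 bound the weights on edges away from zero.

Since $\psi(\lambda)=0$, we have $|\psi_k(\hat\lambda)|\le|\psi_k(\lambda)|=O_p(s_k(r))$. Then \eqref{psi} and \eqref{id} give $\hat\lambda-\lambda=O_p(s_k(r))$. By \eqref{orth} and Lemma \ref{lem}(d), the same rate holds for $\hat\gamma$, $\hat\rho$ and $\hat\delta$.

\medskip\noindent\textit{Part 2.} Now $s_k(r)=O(L^{-1/2})$, so all estimation errors are $O_p(L^{-1/2})$. By \eqref{psi} and \eqref{id}, $\psi_k(-r)>0>\psi_k(r)$ with probability tending to one, and then $\psi_k(\hat\lambda)=0$. The residual
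\[
\hat e=\bar M(Y-\hat\lambda D_1)=M\{\xi^\circ-D(\hat\eta-\eta)-\tilde\eps(\hat\delta-\delta)\}
\]
then satisfies $\tilde\eps'\hat e=0$ and $D'\hat e=g_k(\hat\lambda)\|\hat e\|^2e_1$. Here $\|\hat e\|^2/L=\sigma^2+O_p(L^{-1/2})$ and $g(\lambda)=o(1)$. Since $|\hat\lambda|^k=o_p(L^{-1/2})$, \eqref{cheb} gives
\[
g_k(\hat\lambda)=g(\lambda)+\tau_2(\hat\lambda-\lambda)+o_p(L^{-1/2}).
\]
With \eqref{DM}, the two equations for $\hat e$ become
\[
\mathcal I\sqrt L\begin{pmatrix}\hat\delta-\delta\\ \hat\eta-\eta\end{pmatrix}
=\begin{pmatrix}\zeta_0\\ \zeta+\sigma^2b/\sqrt L\end{pmatrix}+o_p(1).
\]
Multiplying by $(1,-ae_1'\Omega^{-1})$ gives $t_k-\sqrt L\,v\delta/\tilde\sigma=N_L+o_p(1)$, with $N_L$ as in \eqref{NL}. \qed

\subsection*{5. Proposition \ref{p4} proof}

The chi-square limits follow from Proposition \ref{p1}. Here $D_1=G_1(\theta\mathbf c+\xi)$ with $\mathbf c=1_T\otimes c_2$. By Lemma \ref{lem}, \eqref{lq} and $\|(I-J)\eps\|=o_p(\sqrt L)$,
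\[
|a-\theta L^{-1}\eps'W\mathbf c|\le C(1+\theta)|\lambda|+o_p(1),
\]
where $C$ does not depend on $\theta$. The terms of $\eps'W\mathbf c$ have bounded variance and a finite range of dependence, so $L^{-1}\eps'W\mathbf c$ differs from its mean by $o_p(1)$. Gaussian integration by parts in $z_i$ gives, in each period,
\[
E\Big[\eps_i\sum_jw_{ij}c_{2j}\Big]=\frac12\sum_{j,l\sim i}(c_{2j}-c_{2l})\,E\bigg[\frac{w_{ij}w_{il}(\tanh z_j-\tanh z_l)}{\cosh^2z_i}\bigg].
\]
Suppose $c_{2j}=1$ and $c_{2l}=-1$. The integrand changes sign when $z_j$ and $z_l$ are swapped, and the ratio of the density to its swapped version is $e^{2(z_j-z_l)}$. The expectation is therefore positive. Every unit has neighbors of both signs, and there are finitely many neighborhood patterns. So the left side is bounded below by a positive absolute constant.

Choose $\theta$ large and then $\lambda_*$ small, so that $a\ge2$ with probability tending to one. By \eqref{DM}, the Cauchy--Schwarz inequality and Lemma \ref{lem}(a), we also have $3\le H_{11}\le C(1+\theta)^2$ with probability tending to one. The weights on edges are bounded away from zero.

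Under Queen contiguity every unit lies in a triangle, so $\tau_3\ge c$. After reducing $\lambda_*$ if necessary, \eqref{B} gives $B\ge c\lambda^2$. Under Rook contiguity $\tau_3=0$, $\tau_4\le\tau_2$ and $\tau_2\ge c$. The coefficient of $\lambda^3$ in \eqref{B} is then $\tau_4-2\tau_2^2-\tau_2H_{11}\le-2\tau_2$, so $|B|\ge c|\lambda|^3$ for $\lambda_*$ small. In both cases $\sqrt L|B|\xrightarrow{p}\infty$ under the stated condition, and Proposition \ref{p1} gives $|t^*|\xrightarrow{p}\infty$. \qed

\end{document}
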